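# The value of a swap in online maximum k-vertex coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertices of a regular graph of known order are released one at a time with their incident edges. An algorithm, which may remember all it has seen, holds at most $k$ of them and tries to cover as many edges as possible. We ask what it gains from being allowed $s$ swaps. For regular bipartite graphs and $s\le k/2$ we determine the optimal randomized competitive ratio as $k\to\infty$, against an oblivious adversary. It is $\frac34+\frac{s}{4k}$ if a revealed edge names its unreleased endpoint, and $\frac34+\frac{s^2}{4k^2}$ if it does not. Thus, with names, $k/2$ swaps give ratio $\frac78$. Without names, no number of swaps gives more. The quadratic formula is also optimal without names on all regular graphs, for $s\le0.39k$ and unrestricted running time. The best earlier ratios known to us, both deterministic, are $0.6075$ for regular bipartite graphs and $0.55$ for regular graphs.

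## 1 Introduction

An instance of *maximum k-vertex coverage* (MkVC) consists of a simple graph $G=(V,E)$ and an integer $k\le|V|$. The goal is to choose $k$ vertices that cover as many edges as possible. In the online model of Ausiello, Boria, Giannakos, Lucarelli and Paschos [4], the vertices are released in adversarial order, each with all its incident edges, and their number is known. At most $k$ vertices can be held. When $k$ are held, a new vertex can enter only through a *swap*, which deletes an old one. Rejected and deleted vertices are lost.

It is shown in [4] that deterministic algorithms need swaps to achieve any constant ratio. That proof relies on rapidly growing degrees, whereas the main algorithms of [4] for graphs concern regular graphs. There all vertices have the same size, and a swap can only serve to reduce overlap. This raises the following question.

> Do swaps help on regular graphs, and how much is each of them worth?

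The answer depends on a detail of the model. In [4] the vertices are known beforehand, so a released vertex shows the names of all its neighbors. We call this the *named* model. The same paper also regards MkVC as a special case of maximum $k$-coverage, where a vertex is just a set of edge identifiers. Then the second endpoint of an edge is learned only when it is released. We call this the *anonymous* model. An anonymous algorithm is also a named one.

Keeping the $k$ largest degrees is $\frac12$-competitive. The algorithms of [4] achieve $0.55$ on regular graphs and $0.6075$ on regular bipartite graphs, and we know of no later improvement for these classes. For arbitrary set systems, ratio $\frac14$ is due to Saha and Getoor [11], and a budgeted version is studied in [10]. Buchbinder, Feldman and Schwartz [5] study preemption for submodular functions. In the monotone case, Chan et al. [6] reach a ratio tending to about $0.3178$.

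Input models with and without names are familiar from online Max-Sat (see [9]). The negative result closest to ours is due to Lalani [8]. He shows that, for a signed variant of Max-Cut with irrevocable decisions, randomized algorithms cannot beat $\frac12$, even on satisfiable instances in which each vertex reveals all its edges. Our case $s=0$ is an analogue of that theorem. Our subject is what happens for $s>0$.

We obtain the following optimal randomized ratios on regular bipartite graphs as $k\to\infty$.

| Model | No swaps | $\sigma k$ swaps, $\sigma\le\frac12$ | Unlimited swaps |
|---|---|---|---|
| Named | $3/4$ | $(3+\sigma)/4$ | at least $7/8$ |
| Anonymous | $3/4$ | $(3+\sigma^2)/4$ | between $13/16$ and $7/8$ |

Section 2 proves the negative results. Section 3 gives the algorithms, first for regular graphs, where the ratio reaches $0.788$ in exponential time, and then for regular bipartite graphs, in polynomial time. The appendix gives a deterministic named algorithm for regular bipartite graphs whose ratio tends to $\frac{13}{16}$ when both $k$ and the degree grow.

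We use the following notation. The graph $G$ is $\Delta$-regular, $\Delta\ge1$, with $n$ vertices and $m=n\Delta/2$ edges. A set $S$ induces $e(S)$ edges and covers
$$m(S)=\Delta|S|-e(S)\tag{1}$$
edges. We write $X$ for the set of vertices ever accepted, $A$ for the final solution, and $D=X\setminus A$. If $\deg_X(v)$ is the number of neighbors of $v$ in $X$, then
$$2e(A)-2e(D)=\sum_{v\in A}\deg_X(v)-\sum_{v\in D}\deg_X(v).\tag{2}$$

An *$s$-swap algorithm* makes at most $s$ swaps on every run, and $\sigma=s/k$. As in [5], the bound $k$ limits the solution and not the information that may be recorded. We put $SOL=m(A)$ and denote the offline optimum by $OPT$, so that
$$k\Delta/2\le OPT\le\min\{k,n/2\}\Delta.$$
An algorithm is $\rho$-competitive if $\mathbb E[SOL]\ge\rho\cdot OPT$ on every input fixed in advance. Finally, $u_+=\max\{u,0\}$, and all constants in $O(\cdot)$ are absolute.

## 2 Negative results

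In this section $n=2k$, so $OPT=m$ whenever $G$ is bipartite. We use random regular graphs that are bipartite with probability arbitrarily close to $1$. If the revealed data cease to be consistent with a bipartite input, we let the algorithm reject all remaining vertices. By averaging, it suffices to bound $\mathbb E[SOL]/m$ for deterministic algorithms.

Let $\Omega=\mathbb F_2^d$. For $f,g:\Omega\to\mathbb R$, let $\langle f,g\rangle$ be the mean of $fg$, let $\|f\|^2=\langle f,f\rangle$, and put $f^b(y)=f(y+b)$.

### 2.1 Random lifts

Our first two instances are abelian versions of random lifts [3]. Hiding a bipartition in random parities is also a known device in streaming lower bounds for Max-Cut [7].

Fix a regular *base graph* with ordered vertices. Give each base edge $ij$ an independent uniform *shift* $b_{ij}=b_{ji}\in\Omega$. The graph $G$ has the vertices $(i,y)$, $y\in\Omega$, and the edges $\{(i,y),(j,y+b_{ij})\}$. The *layers* $\{i\}\times\Omega$ are released in the order of the base graph.

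This graph is simple and regular. As $d\to\infty$, the shifts are linearly independent with probability tending to $1$. Some linear form $\lambda$ then takes the value $1$ on all of them, and $\lambda(y)$ is a proper 2-coloring.

In the named model, the decisions made up to layer $h$ depend only on the shifts of base edges with *at least one* endpoint $\le h$. In the anonymous model, we identify an edge by its earlier endpoint and the layer of its later endpoint. These decisions then depend only on the shifts of base edges with *both* endpoints $\le h$.

**Claim 1.** *Let $f_1,\dots,f_r$ be random functions of mean zero and norm at most $M$. Let $b_1,\dots,b_r$ be uniform, mutually independent, and independent of $(f_1,\dots,f_r)$. For every random function $g$ with $\|g\|\le1$, however it depends on these data,*
$$\mathbb E\Big\langle g,\sum_t f_t^{b_t}\Big\rangle\le M\sqrt r.$$

*Proof.* For $t\ne t'$ we have $\mathbb E\langle f_t^{b_t},f_{t'}^{b_{t'}}\rangle=0$. Hence $\mathbb E\|\sum_t f_t^{b_t}\|^2\le rM^2$, and Cauchy–Schwarz applies. $\square$

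Let $x_i$ be the fraction of layer $i$ that belongs to $X$, and put $Y_i(y)=\mathbf 1[(i,y)\in X]-x_i$. For a clique $\Lambda$ of size $T$ in the base graph and $i\in\Lambda$, define
$$p_{\Lambda,i}=\sum_{j\in\Lambda,\ j<i}Y_j^{b_{ij}},\qquad f_{\Lambda,i}=\sum_{j\in\Lambda,\ j>i}Y_j^{b_{ij}}.$$
These functions measure how unevenly the accepted past and future neighbors are spread over layer $i$. Put
$$\varepsilon_\Lambda=T^{-2}\sum_{i\in\Lambda}\big(1+\|p_{\Lambda,i}\|+\|f_{\Lambda,i}\|\big).$$
Let $G_\Lambda$ be the subgraph induced by the layers of $\Lambda$.

**Claim 2.** *If $A$ and $D$ contain fractions $a$ and $\delta$ of the vertices of $G_\Lambda$, then $A$ induces at least a fraction $a^2-\delta^2-\varepsilon_\Lambda$ of its edges.*

*Proof.* In $G_\Lambda$, the number of accepted neighbors of $(i,y)$ is
$$T(a+\delta)-x_i+p_{\Lambda,i}(y)+f_{\Lambda,i}(y).$$
By (2) applied to $G_\Lambda$, twice the number of edges induced by $A$ is at least $T^2|\Omega|\big((a+\delta)(a-\delta)-\varepsilon_\Lambda\big)$. The graph $G_\Lambda$ has at most $T^2|\Omega|/2$ edges. $\square$

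**Claim 3.** *In both models, $\mathbb E\sum_{i\in\Lambda}\|p_{\Lambda,i}\|^2\le2T^{5/2}$.*

*Proof.* Expanding the squares, with all indices in $\Lambda$, gives
$$\sum_i\|p_{\Lambda,i}\|^2\le T^2+2\sum_{h<j}\Big\langle Y_j,\sum_{i>j}\big(Y_h^{b_{hi}}\big)^{b_{ji}}\Big\rangle.$$
Fix $h<j$. The base edges $ji$ have both endpoints after $h$, so their shifts are independent of the functions $Y_h^{b_{hi}}$. By Claim 1, each inner product has expectation at most $\sqrt T$. $\square$

### 2.2 A limited number of swaps

**Proposition 1.** *For all $\sigma\ge0$ and $\varepsilon>0$ there are arbitrarily large $k$ for which no randomized anonymous algorithm with at most $\sigma k$ swaps is $\big(\frac{3+\sigma^2}4+\varepsilon\big)$-competitive on regular bipartite graphs.*

*Proof.* Let the base graph be a single clique $\Lambda$ of size $T$. We have
$$\sum_i\|f_{\Lambda,i}\|^2\le T^2+2\sum_{h<j}\Big\langle Y_j,\sum_{i<h}\big(Y_h^{b_{ih}}\big)^{b_{ij}}\Big\rangle.$$
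Fix $h<j$. In the anonymous model the shifts $b_{ij}$ are independent of the functions $Y_h^{b_{ih}}$. By Claim 1, the right-hand side has expectation at most $2T^{5/2}$. With Claim 3 and Cauchy–Schwarz, this gives $\mathbb E\,\varepsilon_\Lambda=O(T^{-1/4})$.

Here $a\le\frac12$ and $\delta\le\frac\sigma2$. By (1) and Claim 2,
$$\frac{SOL}m\le2a-a^2+\delta^2+\varepsilon_\Lambda\le\frac{3+\sigma^2}4+\varepsilon_\Lambda.$$
Choose $T$ large, and then $d$ arbitrarily large. $\square$

With names, the functions $f_{\Lambda,i}$ can be large, because the algorithm can coordinate its choices among the future neighbors of a vertex. We therefore place edges on many time scales, and show that it cannot coordinate on most of them.

**Proposition 2.** *For all $\sigma\ge0$ and $\varepsilon>0$ there are arbitrarily large $k$ for which no randomized named algorithm with at most $\sigma k$ swaps is $\big(\frac{3+\sigma}4+\varepsilon\big)$-competitive on regular bipartite graphs.*

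*Proof.* Let $T=L^2$. The base graph has the $N=T^L$ vertices of $\{1,\dots,T\}^L$, in lexicographic order. Two are adjacent if they differ in exactly one coordinate. The *line* $\Lambda(j,\ell)$ is the clique obtained from $j$ by varying coordinate $\ell$. The lines partition the base edges.

Define
$$t_{j,\ell}=\sum_{\substack{i,h\in\Lambda(j,\ell)\\ i<h<j}}Y_h^{\,b_{ih}+b_{ij}}.$$
This function has mean zero and norm at most $T^2$. Expanding the squares gives
$$\sum_\Lambda\sum_{i\in\Lambda}\|f_{\Lambda,i}\|^2\le NLT+2\sum_j\Big\langle Y_j,\sum_{\ell=1}^Lt_{j,\ell}\Big\rangle.\tag{3}$$

We show that different directions cannot reinforce each other. Let $\ell<\ell'$, and let $\Lambda'$ be a line in direction $\ell'$. Then
$$\sum_{j\in\Lambda'}\langle t_{j,\ell},t_{j,\ell'}\rangle=\sum_{\substack{i,h\in\Lambda'\\ i<h}}\Big\langle Y_h^{b_{ih}},\sum_{j\in\Lambda',\ j>h}t_{j,\ell}^{\,b_{ij}}\Big\rangle.\tag{4}$$
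All vertices of $\Lambda'$ have the same first $\ell$ coordinates. Hence a vertex that precedes $j\in\Lambda'$ on $\Lambda(j,\ell)$ precedes the whole of $\Lambda'$. The functions $t_{j,\ell}$, $j\in\Lambda'$, therefore depend only on shifts of base edges with an endpoint before $\Lambda'$. In particular they are independent of the shifts inside $\Lambda'$.

By Claim 1, the expectation of (4) is at most $T^2\cdot T^2\sqrt T$. There are $N/T$ lines in each direction, so
$$\frac1N\sum_j\mathbb E\Big\|\sum_\ell t_{j,\ell}\Big\|^2\le LT^4+L^2T^{7/2}=2LT^4.$$
By (3) and Cauchy–Schwarz, the average of $\mathbb E\|f_{\Lambda,i}\|^2$ over the $NL$ pairs $(\Lambda,i)$ is $O(T^2/\sqrt L)$. Let $\bar\varepsilon$ be the average of $\varepsilon_\Lambda$ over all lines. Using also Claim 3, we get $\mathbb E\,\bar\varepsilon=O(L^{-1/4})$.

For $a,\delta\ge0$ with $a+\delta\le1$,
$$(a^2-\delta^2)_+\ge a-\tfrac14-\tfrac\delta2.$$
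For $\delta\le\frac12$ this follows from $a^2\ge a-\frac14$ and $\delta^2\le\frac\delta2$. For $\delta>\frac12$ the right-hand side is negative. Applying Claim 2 to every line and averaging, we obtain
$$\frac{e(A)}m\ge\frac{|A|}n-\frac14-\frac{|D|}{2n}-\bar\varepsilon.$$
By (1),
$$\frac{SOL}m\le\frac{|A|}n+\frac14+\frac{|D|}{2n}+\bar\varepsilon\le\frac{3+\sigma}4+\bar\varepsilon.$$
Choose $L$ large, and then $d$ arbitrarily large. $\square$

### 2.3 An unlimited number of swaps

**Proposition 3.** *For every $\varepsilon>0$ there are arbitrarily large $k$ for which no randomized anonymous algorithm is $\big(\frac78+\varepsilon\big)$-competitive on regular bipartite graphs, whatever its number of swaps.*

*Proof.* Choose $T$, $g$ and $d$ large, in this order. Fix a subspace $W_0\subset\Omega$ of dimension $g$ and a vector $b\notin W_0$. For $j=1,\dots,T$, let $W_j$ be spanned by $W_{j-1}$ and $T$ new independent uniform vectors. Put $W_{T+1}=\Omega$. Let $P_j$ be the operator that averages a function over each coset of $W_j$.

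For $j\le T$, choose as a function of $W_j$ a set $S_j\subset b+W_j$ of size $g^2$ with the following property: every character that is nontrivial on $W_j$ has average at most $1/T$ in absolute value on $S_j$. Such a set exists by the usual sampling argument (cf. [1]). Indeed, by Hoeffding's inequality, $g^2$ random elements contain a repetition or violate the property with probability at most
$$g^42^{-g}+2^{g+T^2+1}e^{-g^2/(2T^2)}<1.$$
Comparing eigenvalues on characters, the average of $f^u$ over $u\in S_j$ differs from $(P_jf)^b$ by at most $\|f\|/T$ in norm.

The graph has $T$ layers $\{i\}\times\Omega$, released in order. For $i<j$, join $(i,y)$ to $(j,y+u)$ for every $u\in S_j$. It is simple and regular. It is bipartite if $b\notin W_T$, an event whose probability tends to $1$ as $d\to\infty$. We identify an edge by $(i,y)$, $j$ and the rank of $u$ in $S_j$. Thus nothing about the new vectors of $W_j$ is revealed before layer $j$.

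Let $a_i$ be the indicator of $A$ on layer $i$, and put $N_j=P_j\sum_{i<j}a_i$. The property of $S_j$ gives
$$\frac{e(A)}m\ge\frac2{T^2}\sum_{j=1}^T\langle a_j,N_j^b\rangle-\frac1T.\tag{5}$$

Let $h_j(y)$ count the vertices $(i,y)$ held just before layer $j$. Its mean is at most $k/|\Omega|=T/2$, and $N_j\le P_jh_j$. The function $h_j$ is independent of the new vectors of $W_j$, and a nontrivial character equals $1$ on all these vectors with probability $2^{-T}$. So the expected squared distance from $P_jh_j$ to its mean is at most $T^22^{-T}$. Hence $r_j=(N_j-T/2)_+$ satisfies $\mathbb E\|r_j\|=O(1)$.

Put
$$U_j=(N_j+N_j^b-T/2)_+,\qquad c_j=P_ja_j.$$
Then $N_{j+1}=P_{j+1}(N_j+c_j)$, $0\le c_j\le1$, $U_j^b=U_j$ and $U_j\le N_j^b+r_j$. By Jensen's inequality,
$$\begin{aligned}\|U_{j+1}\|^2&\le\|U_j+c_j+c_j^b\|^2\\&\le\|U_j\|^2+4\langle c_j,U_j\rangle+4\\&\le\|U_j\|^2+4\langle a_j,N_j^b\rangle+4\|r_j\|+4.\end{aligned}$$
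With $a=|A|/n$, we have $U_1=0$ and $U_{T+1}=T(2a-\frac12)_+$. Summing over $j$ and using (5),
$$\frac{\mathbb E\,e(A)}m\ge\tfrac12\mathbb E\big(2a-\tfrac12\big)_+^2-O(1/T)\ge\mathbb E\,a-\tfrac38-O(1/T),$$
where the last step uses the tangent at $a=\frac12$. By (1),
$$\mathbb E[SOL]/m\le\mathbb E\,a+\tfrac38+O(1/T)\le\tfrac78+O(1/T).\qquad\square$$

## 3 Algorithms

Our algorithms with swaps delete vertices at a single moment. We describe them as *procedures* that respect the capacity and the swap budget only approximately. The next observation repairs this.

**Proposition 4.** *Suppose that a procedure deletes vertices at only one moment. Let it hold $B$ just before that moment and $A$ at the end, and accept $X$ in total. There is an $s$-swap algorithm whose solution contains all but at most*
$$(|B|-k)_++(|A|-k)_++(|X|-k-s)_+\tag{6}$$
*vertices of $A$. Suppose further that $s\le k$ and that $|B|,|A|,|X|$ are sums of independent $0$–$1$ variables with means at most $k+O(1)$, $k+O(1)$ and $k+s$. Then the expected loss is $O(\Delta\sqrt k)$ edges.*

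*Proof.* Simulate the procedure, but skip an acceptance if $k$ vertices are held or $k+s$ have already been accepted. A skipped vertex takes the procedure's own holding above $k$, or its total above $k+s$. So (6) bounds the number of skipped vertices.

Next, postpone every deletion until its place is needed. This can only enlarge the final solution. Each deletion is now a swap, and there are at most $s$ of them.

The last assertion holds because the variance of such a sum is at most its mean. $\square$

### 3.1 Regular graphs

Without swaps, the standard method of conditional expectations [2] already matches Proposition 2.

**Proposition 5.** *On regular graphs, a deterministic anonymous algorithm without swaps covers at least $k\Delta(1-\frac k{2n})$ edges. It is $\frac34$-competitive for every $k$.*

*Proof.* Suppose that $B$ is held, $r$ vertices are unreleased, and $p=k-|B|$. Let $c$ edges join $B$ to unreleased vertices, and let $f$ edges join two unreleased vertices. Both numbers are known, since $m$ is known. Completing $B$ by $p$ uniformly chosen unreleased vertices would induce
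$$e(B)+c\,\frac pr+f\,\frac{p(p-1)}{r(r-1)}$$
edges in expectation, where terms with $c=0$ or $f=0$ are omitted. This is a convex combination of its values after accepting and after rejecting the next vertex. Choose a decision of positive weight that does not increase it.

At the end $|A|=k$ and $e(A)\le mk^2/n^2$, which gives the first statement. The bound is at least $\frac34k\Delta$ for $k\le n/2$, and at least $\frac34m$ otherwise. $\square$

To use swaps, we sample $1+\sigma$ times too many vertices and then delete a sparse part of the sample. The parameter $\alpha$ must satisfy $\alpha n\le k$ and $(1+\sigma)\alpha\le1$.

**ALGORITHM MkVC-S($\alpha$)**

1. Accept every released vertex independently with probability $x=(1+\sigma)\alpha$.
2. When the set $R$ of the first $r=\lfloor n/(1+\sigma)\rfloor$ vertices has been released, find $Z\subseteq R$ of size $z=\lfloor\sigma r\rfloor$ that minimizes $e(Z)$. Break ties independently of the sample.
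3. Delete the held vertices of $Z$, and continue with Step 1.

Names are not used, since $G[R]$ is known in Step 2. The final set is a sample of $V\setminus Z$ at rate $x$, and Proposition 4 applies. Since $z=\sigma n/(1+\sigma)-O(1)$,
$$\begin{aligned}\mathbb E[SOL]&\ge\Delta x(n-z)-x^2\big(m-\Delta z+e(Z)\big)-O(\Delta\sqrt k)\\&=n\Delta\,h(\alpha)-x^2e(Z)-O(\Delta\sqrt k),\end{aligned}\tag{7}$$
where $h(\alpha)=\alpha-\frac12\alpha^2(1-\sigma^2)$.

**Theorem 1.** *For $\sigma\le0.39$ there is a randomized anonymous $s$-swap algorithm, running in exponential time, with competitive ratio $\frac{3+\sigma^2}4-O(k^{-1/2})$ on regular graphs.*

*Proof.* Put $\rho=(3+\sigma^2)/4$. If $k>0.6n$, the algorithm of Proposition 5 covers at least $0.84m>\rho m$ edges. Otherwise run ALGORITHM MkVC-S with $\alpha=k/n$. Then $x^2<0.7<\rho$.

Let $P$ be the smaller of an optimal $k$-set and its complement, and let $P'$ be the other. With $t=|\alpha-\frac12|$, regularity gives
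$$OPT=\min\{\alpha,\tfrac12\}n\Delta-e(P),\qquad e(P')=e(P)+tn\Delta.$$
If $|P\cap R|\ge z$, then $e(Z)\le e(P)$. Otherwise $|P'\cap R|\ge(1-\sigma)r\ge z$. A random $z$-subset of $P'\cap R$ then contains a given pair with probability at most $\sigma^2/(1-\sigma)^2<0.41$. In both cases
$$e(Z)\le e(P)+0.41\,tn\Delta.$$
By (7) and $x^2<\rho$, it remains to check that
$$h(\alpha)-\rho\min\{\alpha,\tfrac12\}\ge0.41\,x^2t.$$

- If $\alpha\le\frac12$, the left-hand side is $\frac12\alpha t(1-\sigma^2)\ge0.42\,\alpha t$, and $x^2\le\frac12(1.39)^2\alpha<\alpha$.
- If $\frac12<\alpha\le0.6$, it is $t\big(1-\frac12(\alpha+\frac12)(1-\sigma^2)\big)\ge0.45\,t$.

Thus $\mathbb E[SOL]\ge\rho\cdot OPT-O(\Delta\sqrt k)$. Since $OPT\ge k\Delta/2$, the theorem follows. $\square$

### 3.2 Regular bipartite graphs

From now on $\alpha=\min\{k/n,\frac12\}$, so that $OPT\le\alpha n\Delta$.

**Theorem 2.** *For $\sigma\le\frac12$ there is a randomized polynomial-time anonymous $s$-swap algorithm with competitive ratio $\frac{3+\sigma^2}4-O(k^{-1/2})$ on regular bipartite graphs.*

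*Proof.* Run ALGORITHM MkVC-S($\alpha$). The larger class of a 2-coloring of $G[R]$ has at least $r/2\ge z$ vertices, so we can take $Z$ inside it. Then $e(Z)=0$ in (7), and $h(\alpha)\ge\alpha(3+\sigma^2)/4$. $\square$

With names, the first vertices also tell us how to color some of the unreleased ones. We can use this coloring to bias later decisions. However, it may be badly unbalanced, and we must correct the imbalance without knowing the edges between unreleased vertices. Steps 3 and 4 below do this.

**ALGORITHM MkVC-N**

1. Let $H$ be the first $\lfloor\sigma n\rfloor$ vertices and $F=V\setminus H$. Accept each vertex of $H$ independently with probability $2\alpha$.
2. Form the graph on $V$ whose edges are those incident to $H$. Independently for each component, including isolated vertices, choose one of its two proper $\pm1$ colorings uniformly. Call the result $\chi$. If $\sum_{v\in H}\chi_v<0$, replace $\chi$ by $-\chi$.
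3. Put $\eta=\frac1{|F|}\sum_{v\in H}\chi_v$ and $\varphi=\frac1{|F|}\sum_{v\in F}\chi_v$. Take the largest $\beta\in[\frac12,\frac23]$ with $\beta+|\eta+\beta\varphi|\le1$. Put $\mu=\eta+\beta\varphi$.
4. Put $w_v=\chi_v$ for $v\in H$, and $w_v=\beta\chi_v-\mu$ for $v\in F$.
5. Delete the held vertices with $\chi_v=-1$. Then accept each $v\in F$ independently with probability $\alpha(1+w_v)$.

**Theorem 3.** *For $\sigma\le\frac12$, ALGORITHM MkVC-N yields a randomized polynomial-time named $s$-swap algorithm with competitive ratio $\frac{3+\sigma}4-O(k^{-1/2})$ on regular bipartite graphs.*

*Proof.* Let $c\Delta|F|$ be the number of edges between $H$ and $F$. Then $0\le c\le1$ and $e(F)=\frac{1-c}2\Delta|F|$. Define $q$ by
$$\sum_{uv\in E(G[F])}\chi_u\chi_v=q\Delta|F|.$$
Every edge incident to $H$ has endpoints of opposite colors. Hence the sum of $\chi$ over the $H$-ends of the edges between $H$ and $F$ is $\eta\Delta|F|$, and the sum over their $F$-ends is its negative. It follows that
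$$\sum_{v\in F}\chi_v\deg_F(v)=(\varphi+\eta)\Delta|F|.$$
Therefore
$$|\eta|\le c,\qquad|\varphi+\eta|\le1-c,\qquad|q|\le\tfrac{1-c}2.\tag{8}$$
In particular $|2\eta+\varphi|\le1$, so $\beta=\frac12$ is admissible and Step 3 is well defined. By construction, $|w_v|\le1$ and $\sum_vw_v=0$.

**Claim 4.** $\mathbb E\sum_{uv\in E}w_uw_v\le-\Delta|H|/2$.

*Proof.* The edges inside $H$ contribute $-e(H)$. In units of $\Delta|F|$, the edges between $H$ and $F$ contribute $-\beta c-\mu\eta$, and those inside $F$ contribute
$$\beta^2q-\beta\mu(\varphi+\eta)+\mu^2\tfrac{1-c}2.$$
Since $\mu=\eta+\beta\varphi$, the last two contributions add up to
$$Q=-\beta c+\beta^2q-\beta\mu\eta-\mu^2\tfrac{1+c}2.$$

The number $\beta$ depends on $\chi$, so we first prove a pointwise bound in which $q$ has a fixed coefficient:
$$Q\le-\tfrac c2+\tfrac49q.\tag{9}$$
By (8) and $\beta\le\frac23$,
$$\begin{aligned}Q+\tfrac c2-\tfrac49q&\le\big(\tfrac12-\beta\big)c+\big(\tfrac49-\beta^2\big)\tfrac{1-c}2+\beta|\mu|c-\mu^2\tfrac{1+c}2\\&=\tfrac{1-c}2\Big(\tfrac49-\beta^2-\mu^2\Big)+c\Big(\tfrac12-\beta+\beta|\mu|-\mu^2\Big).\end{aligned}$$
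We check that both large brackets are nonpositive.

- If $\beta=\frac23$, the first equals $-\mu^2$, and the second is at most $-\frac16+\frac19$.
- If $\beta<\frac23$, maximality and continuity give $|\mu|=1-\beta$. The first bracket is negative because $\beta^2+(1-\beta)^2\ge\frac12$. The second equals $-\frac12(2\beta-1)^2$.

This proves (9).

Now consider an edge $uv$ inside $F$. If $u$ and $v$ lie in different components in Step 2, then $\mathbb E\,\chi_u\chi_v=0$, as a global change of sign does not affect the product. If they lie in the same component, every path between them has odd length because $G$ is bipartite, so $\chi_u\chi_v=-1$. Thus $\mathbb E\,q\le0$, and (9) gives
$$\mathbb E\sum_{uv\in E}w_uw_v\le-e(H)-\tfrac12c\Delta|F|=-\tfrac12\Delta|H|.\qquad\square$$

Condition on $\chi$, which is independent of the choices in Step 1. Every vertex $v\in V$ then belongs to $A$ independently with probability $\alpha(1+w_v)$. So the expected size of $A$ is $\alpha n\le k$. The expected number of vertices held before the deletion is $2\alpha|H|\le k$. At most half of $H$ has color $-1$, so the expected size of $X$ is at most $\alpha n+\alpha|H|\le k+s$. Hence Proposition 4 applies for every $\chi$.

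By regularity, $\sum_vw_v=0$ and Claim 4,
$$\mathbb E\,e(A)=\alpha^2\Big(m+\mathbb E\sum_{uv\in E}w_uw_v\Big)\le\alpha^2(1-\sigma)m+O(\Delta).$$
By (1) and Proposition 4,
$$\mathbb E[SOL]\ge\alpha n\Delta\Big(1-\frac{\alpha(1-\sigma)}2\Big)-O(\Delta\sqrt k)\ge\Big(\frac{3+\sigma}4-O(k^{-1/2})\Big)OPT.\qquad\square$$

Propositions 1 and 2 and Theorems 1–3 give our main result.

**Theorem 4.** *Fix $\sigma\in[0,\frac12]$. On regular bipartite graphs, the best competitive ratio achievable as $k\to\infty$ by randomized algorithms with at most $\sigma k$ swaps is $\frac{3+\sigma}4$ in the named model and $\frac{3+\sigma^2}4$ in the anonymous model. For $\sigma\le0.39$ and unrestricted running time, the anonymous value is the same on the class of all regular graphs.*

## 4 Conclusions

On regular bipartite graphs, up to $k/2$ swaps improve the optimal asymptotic ratio linearly with names and quadratically without them. By Theorem 3 and Proposition 3, $k/2$ swaps with names are asymptotically at least as good as any number without.

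We have not determined the optimal ratio for unlimited swaps in either model. It also remains open whether the linear gain can be obtained deterministically, or on regular graphs that are not bipartite. The proof of Claim 4 uses both randomness and bipartiteness.

## A A deterministic version of ALGORITHM MkVC-S

When the degree is large, names can replace the random sampling in Theorem 2.

**Proposition 6.** *For $\sigma\le\frac12$ there is a deterministic polynomial-time named $s$-swap algorithm with competitive ratio $\frac{3+\sigma^2}4-O(k^{-1/2}+\Delta^{-1/2})$ on $\Delta$-regular bipartite graphs.*

*Proof.* Take $\alpha$, $x$ and $R$ as in Theorem 2. Put $\xi_u=\mathbf 1[u\in X]-x$ for a released vertex $u$, and $\xi_u=0$ for an unreleased one. In the named model we can maintain
$$\Psi=\sum_{v\in V}\Big(\sum_{u:\,uv\in E}\xi_u\Big)^2+\Delta\Big(\sum_u\xi_u\Big)^2.$$
Accepting the next vertex with probability $x$ would increase $\Psi$ by $2\Delta x(1-x)$ in expectation. We make the decision that gives the smaller value, so $\Psi\le2\Delta xn\le3k\Delta$ at all times. Hence $xt+O(\sqrt k)$ of the first $t$ vertices are accepted, for every $t$, and at the end
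$$\sum_v(\deg_X(v)-x\Delta)^2\le3k\Delta.$$

When $R$ has been released, delete an independent set $D$ of $\lfloor\sigma|X\cap R|\rfloor$ held vertices, found by 2-coloring. Then $|D|=\sigma\alpha n+O(\sqrt k)$ and $|A|=\alpha n+O(\sqrt k)$. By (2), $e(D)=0$ and Cauchy–Schwarz,
$$e(A)\le\tfrac12x\Delta(|A|-|D|)+O(k\sqrt\Delta)=\tfrac12\alpha^2(1-\sigma^2)n\Delta+O(\Delta\sqrt k+k\sqrt\Delta).$$
The quantity (6) is $O(\sqrt k)$. By (1) and Proposition 4,
$$SOL\ge n\Delta\,h(\alpha)-O(\Delta\sqrt k+k\sqrt\Delta).$$
Since $h(\alpha)\ge\alpha(3+\sigma^2)/4$ and $k\Delta/2\le OPT\le\alpha n\Delta$, the result follows. $\square$
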